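# Partial correlations of random correlation matrices on all regular vines simultaneously

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62H20; secondary 60B20, 60E15

**Keywords:** Chaining; LKJ distribution; Partial correlation vine; Positive correlations; Structure selection

## Abstract

A $d\times d$ correlation matrix has about $2^{d^2/2}$ parametrizations by partial correlations on regular vines. We determine how much can be gained by choosing the vine after seeing the matrix. Let the matrix have the LKJ distribution with $n$ degrees of freedom, and let $d\to\infty$. For $d-1<n\le d^3$, the standardized partial correlations have an approximately normal empirical distribution on all regular vines at once. The largest Kolmogorov error is $n^{-1/3}$, up to logarithmic factors. The effect of choosing the vine dominates the sampling error if $n\ll d^3$ and is negligible if $n\gg d^3\log^6 d$. For large $d$, we deduce that only a fraction $\exp\{-\Theta(d^2)\}$ of the correlation matrices with positive entries have a regular vine with no negative partial correlation. This answers a question of Joe and Kurowicka in the negative. For almost all of these matrices, every regular vine has about half of its partial correlations negative.

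## 1. Introduction

Write $\mathcal R_d$ for the set of positive definite $d\times d$ correlation matrices, $\mathcal R_d^+$ for its subset with positive entries, and $N=d(d-1)/2$. Each regular vine parametrizes $\mathcal R_d$ by $N$ algebraically independent partial correlations [1,2]. Under the LKJ distribution, with density proportional to $\det(R)^{\alpha-1}$, the partial correlations on any fixed vine are independent and have symmetric Beta distributions [3,4]. The connection with the Wishart distribution and its Bartlett decomposition is developed in [5,6], and the shape of a typical matrix in high dimensions is described in [7].

These results concern a vine specified in advance. In applications the vine is selected from the data [8,9], and there are $(d!/2)\,2^{(d-2)(d-3)/2}$ candidates [10]. The usual hope is that some candidate gives the partial correlations a convenient pattern, such as mostly small or all non-negative.

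The second pattern matters for simulation. Joe and Kurowicka [11] generate matrices in $\mathcal R_d^+$ from positive partial correlations on a C-vine. They find that C-vines miss part of $\mathcal R_d^+$, and they estimate coverage rates for $d\le7$. In their experiments, other vines repair the failures. They leave open whether every matrix in $\mathcal R_d^+$ is non-negative on some regular vine [11, Appendix A.3]. Counting gives some support to this: under the LKJ distribution, the expected number of non-negative vines is $d!\,2^{2-2d}$, which tends to infinity.

In this article we show that the count is misleading. For a typical matrix in high dimensions, all regular vines give nearly the same distribution of partial correlations, and we find the size of the difference up to logarithmic factors. The probability bounds are strong enough to survive conditioning on $\mathcal R_d^+$. We are not aware of an earlier limit theorem for partial correlations that is uniform over regular vines.

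The proof has two main ingredients. First, if only every $\ell$th tree is recorded, the proximity condition leaves just $\exp\{O(d^2\ell^{-1}\log 2\ell)\}$ possibilities, for $\ell\le d$. Second, changing the unrecorded trees rotates groups of $\ell$ Gaussian variables by matrices that are mostly close to the identity. These are combined by chaining and bracketing, which are standard methods for empirical processes [12].

The results are stated in Section 2. Section 3 has the counting argument and the Gaussian representation. Section 4 proves the uniform bound. Section 5 shows that its exponent is sharp and treats large $n$. Section 6 concerns $\mathcal R_d^+$, and Section 7 has a discussion. Some auxiliary inequalities are in the Appendix.

## 2. Results for all regular vines

Let $R$ have the LKJ distribution with parameter $\alpha>0$, and put $n=d+2\alpha-1$, so that $n>d-1$. The uniform distribution on $\mathcal R_d$ has $n=d+1$. For integer $n$, $R$ is the sample correlation matrix of $n+1$ observations on $d$ independent normal variables.

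For an edge $e=\{i,j;S\}$ of a regular vine $\mathcal V$, let $Z_e=\sqrt{n-|S|}\,R_{ij;S}$. Let $\widehat\Phi_{\mathcal V}$ be the empirical distribution function of these $N$ numbers, and let $\Phi$ be the standard normal distribution function. Define

$$D_{\max}=\max_{\mathcal V}\sup_x|\widehat\Phi_{\mathcal V}(x)-\Phi(x)|,\qquad D_{\rm sel}=\max_{\mathcal V,\mathcal V'}\sup_x|\widehat\Phi_{\mathcal V}(x)-\widehat\Phi_{\mathcal V'}(x)|,$$

where the maxima are over all regular vines. For one fixed vine, the sampling error has order $1/d$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 1.** *Let $n>d-1$, and let $L$ be a power of two with $2\le L\le\min\{d,(n/\log d)^{1/3}\}$. Then*

$$\Pr\Big(D_{\max}>C\,\frac{(\log L)^{3/2}}{L}\Big)\le e^{-u},\qquad u=\min\Big\{\frac{d^2\log L}{L^2},\ \frac{dn}{L^3}\Big\}.$$

**Theorem 2.** *Let $d\to\infty$, with $n$ depending on $d$.*

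*Case I. If $d-1<n\le d^3$, then with probability tending to one,*

$$c\,n^{-1/3}\le D_{\rm sel}\le 2D_{\max}\le C\,n^{-1/3}\log^2d .$$

*In particular, $d\,D_{\rm sel}\to\infty$ in probability if $n/d^3\to0$.*

*Case II. If $n/(d^3\log^6d)\to\infty$, then $d\,D_{\rm sel}\to0$ in probability.*

**Theorem 3.** *Let $R$ be uniform on $\mathcal R_d^+$, and define $D_{\max}$ with $n=d+1$. For all sufficiently large $d$, the following hold.*

*(i) The probability that some regular vine has no negative partial correlation is between $2^{-N}$ and $e^{-cd^2}$.*

*(ii) With probability at least $1-\exp(-d^{3/2})$, we have $D_{\max}\le Cd^{-1/6}\log^2d$. In particular, on every regular vine the proportion of negative partial correlations is within $Cd^{-1/6}\log^2d$ of $1/2$.*

**Remark.** Theorem 2 has a direct meaning for inference under independence. Suppose a vine is selected by an arbitrary rule, and each edge is tested at level $\gamma$ using normal critical values. In Case I, the proportion of rejections is $\gamma+O(n^{-1/3}\log^2d)$ with probability tending to one. The Kolmogorov statistic $\sqrt N\sup_x|\widehat\Phi_{\mathcal V}-\Phi|$ can be driven to infinity by the selection when $n\ll d^3$. In Case II, selection has no asymptotic effect on it.

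## 3. Vine arrays and Cholesky factors

This section sets up the objects that are compared in the proofs. We use $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm HS}$ for the Frobenius norm.

### 3.1. Counting skeletons

An *array* consists of an ordering of the variables and, for each variable $v$, a list of its predecessors in some order. This list is called *row* $v$. Once the ordering is fixed, we relabel the variables so that it is $1,\dots,d$. Let $A_v^k$ be the set of the first $k$ entries of row $v$. If $i$ is the $k$th entry, the pair $(v,i)$ stands for $R_{vi;A_v^{k-1}}$.

By the vine array representation ([8] and [13, Section 3.9]), the regular vines are exactly those given by arrays in which, for all $1\le k<v$,

$$A_v^k=\{w\}\cup A_w^{k-1}\quad\text{for some } k\le w<v. \tag{1}$$

Necessarily $w=\max A_v^k$. Fix one such array for each vine.

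Let $\ell_0$ be the least power of two that is at least $d$. From now on, $\ell$ denotes a power of two with $1\le\ell\le\ell_0$. Cutting a list into consecutive pieces of length $\ell$, with the last possibly shorter, gives its *$\ell$-blocks*. The *$\ell$-skeleton* of $\mathcal V$ consists of the ordering and the contents of all $\ell$-blocks of all rows, as unordered sets.

Let $\mathcal V_\ell$ be the array obtained by sorting each $\ell$-block in increasing order. It need not be a vine. It is determined by the $\ell$-skeleton, and $\mathcal V_1=\mathcal V$. Put

$$H(\ell)=3d^2\ell^{-1}\log(2\ell).$$

This is non-increasing along powers of two, and $H(\ell)\ge\frac32 d\log(4d)$.

**Proposition 1.** *Regular vines have at most $e^{H(\ell)}$ different $\ell$-skeletons. For fixed $k$, they give at most $d^{3d}$ choices of the ordering together with the sets $(A_v^k)_{v>k}$.*

**Proof.** Fix the ordering. Row by row, we encode both $A_v^k$ and $A_v^{k-1}$ for every positive multiple $k<v$ of $\ell$.

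In row $v$, take these values of $k$ in decreasing order. The set $A_v^{\min(k+\ell,v-1)}$ is already known, and it contains $A_v^k$ with at most $\ell$ extra elements. Hence $w=\max A_v^k$ is one of its $\ell+1$ largest elements. The set $A_w^{k-1}$ is known too: it was encoded in row $w$ if $w>k$, and it is $\{1,\dots,k-1\}$ if $w=k$. By (1), there are at most $\ell+1$ choices for $A_v^k$.

After these sets are known, $A_v^{k-1}$ is found by naming one of the $\ell$ elements of $A_v^k\setminus A_v^{k-\ell}$. There are at most $N/\ell$ pairs $(v,k)$, so the total is at most $d!\{\ell(\ell+1)\}^{N/\ell}\le e^{H(\ell)}$.

For the second claim, $A_{k+1}^k=\{1,\dots,k\}$. For $v\ge k+2$, (1) shows that $A_v^k$ is obtained by deleting one element from $\{w\}\cup A_w^k$ for some $k<w<v$. This leaves at most $d^2$ choices per row. □

Markov's inequality now gives the following form of the union bound.

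**(U)** *Suppose each $\ell$-skeleton is assigned at most $e^{H(\ell)}$ random variables $X$, each with $\mathrm E\,e^X\le e^{H(\ell)}$. With probability at least $1-e^{-2H(\ell)}$, all of them are at most $5H(\ell)$.*

### 3.2. Gaussian scores

Take $R$ to be the correlation matrix of a Wishart matrix $W\sim W_d(n,I)$ [5]. A dot in a subscript denotes a Schur complement. The distributional facts below follow from [14, Theorems 3.2.10 and 3.2.14], and they hold for real $n>d-1$.

Fix an array, and let $\mathcal F_v$ be generated by $(W_{ij})_{i,j\le v}$. A quantity attached to row $v$ is *predictable* if it is $\mathcal F_{v-1}$-measurable. Let $T$ be the Cholesky factor of $(W_{ij})_{i,j<v}$, with the variables taken in the order of row $v$. Matrices and vectors remain indexed by the variables themselves. The *scores* of row $v$ are

$$z_v=T^{-1}(W_{iv})_{i<v}.$$

Given $\mathcal F_{v-1}$, the vector $z_v$ is standard Gaussian. Thus the collection $z(\mathcal A)$ of all scores of a fixed array $\mathcal A$ consists of $N$ independent $N(0,1)$ variables. If $S$ is the set preceding $i$ in row $v$, then

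$$R_{vi;S}=z_{vi}/\sqrt{W_{vv\cdot S}}, \tag{2}$$

and $W_{vv\cdot S}\sim\chi^2_{n-|S|}$ is independent of $\mathcal F_{v-1}$.

Consider a block $B$ that follows a set $A$ in the list, and put $m=n-|A|$. The diagonal block $T_B$ of $T$ is the Cholesky factor of $W_{BB\cdot A}$. The scores in this block are $g=T_B^{-1}W_{Bv\cdot A}$, so they depend only on the set $A$ and the order within $B$. Define $F$ by

$$T_B=\sqrt m\,(I+F).$$

If $B$ is reordered, giving $F'$, the new scores are $Og$. Here $O$ is predictable and orthogonal, and $I+F=(I+F')O$. Therefore $O-I=F-F'O$, and

$$\|O-I\|\le\|F\|+\|F'\|. \tag{3}$$

The rows of $O$ are obtained by applying Gram–Schmidt to the rows of $I+F$ in the new order.

Every block in row $v$ has $m\ge m_v:=n-v+2\ge(n/d)(d-v+1)$. Consequently, for $2\le L\le d$,

$$\sum_v m_v^{-1/2}\le\frac{2d}{\sqrt n},\qquad \sum_{v\le d-d/L}m_v^{-1}\le \frac{Cd\log L}{n}. \tag{4}$$

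### 3.3. Bounds that hold for every ordering

Fix a list of at most $d-1$ distinct variables, or of at most $d$ if $n\ge d$. By the Bartlett decomposition, the matrices $F$ of its different blocks are independent. In a block of size $s$, the matrix $\sqrt mF$ has independent entries. They are $N(0,1)$ below the diagonal and $\chi_{m-j+1}-\sqrt m$ in the $j$th diagonal position. Since $\sqrt m-\sqrt{m-j+1}\le\min\{\sqrt s,s/\sqrt m\}$, facts (G1) and (G2) of Appendix A.1 give

$$\mathrm E\exp(cm\|F\|^2)\le e^{Cs}. \tag{5}$$

A finer description is also needed. Given $L\ge2$, call a matrix *$L$-regular* if, for every $t$, each submatrix with at most $t$ rows and $t$ columns has norm at most $C_0\sqrt{t\log L}$. Here $C_0$ is a fixed large absolute constant.

For a block of size $s\le L$, the strictly lower triangular $L$-regular matrices form a closed convex set $\mathcal K$. There are at most $L^{2t}$ submatrices of size $t$. So by (G2), the strictly lower part of $\sqrt mF$ lies in $\mathcal K$ with probability at least $1/2$. Let $\Gamma$ be the point of $\mathcal K$ nearest to that part in Frobenius norm, and write

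$$\sqrt mF=\Gamma+\Xi .$$

If $m\ge L^2$, then (G3) for the off-diagonal entries and (G1) for the diagonal give

$$\mathrm E\exp(c\|\Xi\|_{\rm HS}^2)\le e^{Cs}. \tag{6}$$

**Proposition 2.** *Fix $L$ and $\kappa\ge d\log d$. With probability at least $1-e^{-2\kappa}$, the following all hold.*

*(a) For every list of at most $d-1$ distinct variables and every $\ell$, the $\ell$-blocks $b$ satisfy $\sum_b m_b\|F_b\|^2\le C\kappa$.*

*(b) For every such list, the $L$-blocks with $m_b\ge L^2$ satisfy $\sum_b\|\Xi_b\|_{\rm HS}^2\le C\kappa$.*

*(c) For every regular vine and $0\le k\le d-2$, $\ \sum_{v>k}\big(\sqrt{W_{vv\cdot A_v^k}}-\sqrt{n-k}\big)^2\le C\kappa$.*

**Proof.** For a fixed list or family of sets, each sum $X$ has independent terms and satisfies $\mathrm Ee^{cX}\le e^{Cd}$, by (5), (6) and (G1) respectively. There are at most $d^d$ lists, and Proposition 1 bounds the number of families in (c). Apply Markov's inequality and a union bound. □

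## 4. The uniform upper bound

This section proves Theorem 1. Blocks shorter than $L$ are handled by showing that few scores move far. Longer blocks are handled through cancellation among the scores that cross a given level.

### 4.1. Two comparison results

The first result is proved in Appendix A.2.

**Proposition 3.** *Let $g$ be standard Gaussian in $\mathbb R^s$. Let $M$ be an $s\times s$ matrix with rows of unit length and $\|M-I\|\le r\le2$. For all real $x$ and $|\theta|\le1$,*

$$\mathrm E\exp\Big(\theta\sum_i\big[\mathbf 1\{(Mg)_i\le x\}-\mathbf 1\{g_i\le x\}\big]\Big)\le\exp(C\theta^2sr).$$

For the second result, $j\prec i$ means that $j$ precedes $i$ within their common $L$-block of $\mathcal V$.

**Proposition 4.** *Let $2\le L\le\ell_0$ be a power of two, and let $\omega\ge1$. Suppose that, for each $L$-skeleton, each $L$-block carries a predictable $L$-regular square matrix $\Gamma$ indexed by that block. Let $g$ denote the scores of the block in $\mathcal V_L$. With probability at least $1-C(\log L)e^{-2H(L)}$, for every regular vine, all but $Cd^2\log L/(\omega^2L)$ pairs $(v,i)$ satisfy*

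$$|(\Gamma g)_i|+\Big|\sum_{j\prec i}(\Gamma+\Gamma^\top)_{ij}g_j\Big|\le C\omega\sqrt L\log^2L .$$

**Proof.** Put $M^{(L)}=\Gamma$. For $\ell<L$, let $M^{(\ell)}_{ij}=(\Gamma+\Gamma^\top)_{ij}$ if $j$ lies in the first $\ell$-block and $i$ in the second $\ell$-block of a common $2\ell$-block of $\mathcal V$. Let the other entries be zero. Then

$$\sum_{j\prec i}(\Gamma+\Gamma^\top)_{ij}g_j=\sum_{\ell<L}(M^{(\ell)}g)_i .$$

For a fixed $\ell$-skeleton, $M^{(\ell)}$ is predictable. It is made up of submatrices of size at most $\ell$ in disjoint rows and columns, so $\|M^{(\ell)}\|\le\sigma_\ell:=2C_0\sqrt{\ell\log L}$.

Let $\lambda=C_1\omega\sqrt L\log L$, with $C_1$ a large constant. Each coordinate of $M^{(\ell)}g$ has conditional standard deviation at most $\sigma_L$. Hence the convex set $\mathcal K'=\{y:\max_i|(M^{(\ell)}y)_i|\le\lambda\}$ has Gaussian measure at least $1/2$.

Let $Y$ count the coordinates with $|(M^{(\ell)}g)_i|>2\lambda$. Then $Y\lambda^2\le\sigma_\ell^2\operatorname{dist}(g,\mathcal K')^2$. By (G3),

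$$\mathrm E\big[\exp\{\omega^2(L/\ell)(\log L)\,Y\}\mid\mathcal F_{v-1}\big]\le2 .$$

The blocks in a row are conditionally independent, and there are at most $N/L+d\le H(\ell)$ blocks in total. Condition successively on the rows and apply (U). For every vine, the sum of $Y$ over all blocks is then at most

$$\frac{5\ell H(\ell)}{\omega^2L\log L}\le\frac{Cd^2}{\omega^2L}.$$

Summing over the $1+\log_2L$ values of $\ell$ finishes the proof. □

### 4.2. Proof of Theorem 1

By enlarging $C$, we may assume that $L$, and hence $d$, exceeds a large constant. Put $\kappa=dn/L^3$, so that $\kappa\ge d\log d$, and work on the event of Proposition 2.

Including that event, we discard $O(\log d)$ exceptional events, each of probability at most $e^{-2u}$. This bound applies to each use of (U), because $H(\ell)\ge u$ for $\ell\le L^2$. Since $u\ge\log d$, their total probability is at most $e^{-u}$.

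For a collection $w$ of $N$ numbers, let

$$G_w(x)=\#\{e:w_e\le x\},\qquad \Delta(w)=\sup_x|G_w(x)-N\Phi(x)|.$$

The *grid* consists of the points $\Phi^{-1}(j/L)$, $1\le j<L$. We use two elementary observations.

* **(P1)** $\Delta(w)\le\Delta(w')+N/L+\max_{x\text{ in the grid}}|G_w(x)-G_{w'}(x)|$.
* **(P2)** If $w_e=c_ew'_e$ with $|c_e-1|\le2/L$ for all but $K$ indices, then $\Delta(w)\le\Delta(w')+K+CN/L$.

The second holds because $\sup_x|\Phi(ax)-\Phi(x)|\le C|a-1|$ for $a\ge1/2$. Write $G_\ell=G_{z(\mathcal V_\ell)}$.

**Step 1. From partial correlations to scores.** By Proposition 2(c), the number of $v$ for which $\sqrt{W_{vv\cdot A_v^k}/(n-k)}$ differs from 1 by more than $1/L$ is at most

$$\frac{C\kappa L^2}{n-k}\le\frac{Cd^2}{L(d-k)}.$$

It is also at most $d-k$. Summing the smaller of these bounds over $k$ gives $Cd^2\log L/L$. By (2) and (P2), it suffices to show that $\Delta(z(\mathcal V))\le Cd^2(\log L)^{3/2}/L$ for all $\mathcal V$.

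**Step 2. From $\mathcal V$ to $\mathcal V_L$.** Discard the rows $v>d-d/L$, which contain at most $2d^2/L$ pairs. In the remaining rows, $m_v\ge n/L\ge L^2$.

For an $L$-block of $\mathcal V_L$, use the notation $g,m,F,\Gamma,\Xi$ of Section 3. Let $\xi_i$ be the sum of the lengths of row $i$ and column $i$ of $\Xi$. The Gram–Schmidt expansion in Appendix A.3 shows that the score $z_{vi}$ in $\mathcal V$ satisfies

$$|z_{vi}-g_i|\le m^{-1/2}\Big(|(\Gamma g)_i|+\Big|\sum_{j\prec i}(\Gamma+\Gamma^\top)_{ij}g_j\Big|\Big)+C\big(\|F\|^2+m^{-1/2}\xi_i\big)|g|. \tag{7}$$

Given $\mathcal F_{v-1}$, the event $|g|^2>4L$ has probability at most $e^{-L}\,\mathrm Ee^{|g|^2/4}\le e^{-L/2}$. Apply (U) to $L/2$ times the number of blocks where it occurs. These blocks then contain at most $10H(L)$ pairs.

Together with Proposition 4 for $\omega=1$, this shows that all but $Cd^2\log L/L$ pairs satisfy $|z_{vi}-g_i|\le h_{vi}$, where

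$$h_{vi}=C\sqrt L\,\big(m^{-1/2}\log^2L+\|F\|^2+m^{-1/2}\xi_i\big).$$

The widths $h_{vi}$ are predictable, and they depend on $\mathcal V$ only through its $L$-skeleton.

In a retained row $v$, Proposition 2(a) gives $\sum_i\|F\|^2\le CL\kappa/m_v$. Proposition 2(b) and the Cauchy–Schwarz inequality give $\sum_i\xi_i\le C\sqrt{d\kappa}$. Summing over the retained rows with (4),

$$\sum h_{vi}\le C\Big(d^2\sqrt{\frac Ln}\log^2L+\frac{L^{3/2}\kappa d\log L}{n}+d\sqrt{\frac{Ld\kappa}{n}}\Big)\le\frac{Cd^2(\log L)^{3/2}}{L}.$$

The last inequality uses $L^3\le n/\log L$ and $\kappa=dn/L^3$.

Now fix an $L$-skeleton and a grid point $x$. Within a row, the events $|g_i-x|\le h_{vi}$ are conditionally independent, with probabilities at most $h_{vi}$. Thus

$$X=\#\{(v,i):|g_i-x|\le h_{vi}\}-2\sum h_{vi}$$

satisfies $\mathrm Ee^X\le1$, and (U) applies. A pair with $|z_{vi}-g_i|\le h_{vi}<|g_i-x|$ contributes equally to $G_1(x)$ and $G_L(x)$. Therefore, for all vines and grid points,

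$$|G_1(x)-G_L(x)|\le Cd^2(\log L)^{3/2}/L. \tag{8}$$

**Step 3. Doubling the block length.** Put $\ell_*=\min\{L^2,\ell_0\}$, and let $L\le\ell<\ell_*$. An $\ell$-skeleton determines both $\mathcal V_\ell$ and $\mathcal V_{2\ell}$. On each $2\ell$-block $b$, their scores are related by a predictable orthogonal matrix $O_b$. Let

$$Q=\sum_b|b|\,\|O_b-I\|,$$

where $|b|$ is the size of the block. By Proposition 3 and successive conditioning, for $0<\theta\le1$ the variables

$$X=\pm\theta\{G_\ell(x)-G_{2\ell}(x)\}-C\theta^2Q$$

satisfy $\mathrm Ee^X\le1$.

By (3), Proposition 2(a) and the Cauchy–Schwarz inequality, row $v$ contributes at most $C\sqrt{\ell d\kappa/m_v}$ to $Q$. Hence (4) gives $Q\le Cd^2\sqrt{\ell/L^3}$. Choose $\theta=(L/\ell)^{3/4}$ and apply (U). For all vines and grid points,

$$|G_\ell(x)-G_{2\ell}(x)|\le C\theta Q+\frac{5H(\ell)}{\theta}\le\frac{Cd^2}{L}\Big(\frac L\ell\Big)^{1/4}\log(2\ell). \tag{9}$$

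Summing over the powers of two $\ell$ gives $|G_L(x)-G_{\ell_*}(x)|\le Cd^2\log L/L$.

**Step 4. The longest blocks.** By (P1), (8) and Step 3, it remains to show that $\Delta(z(\mathcal V_{\ell_*}))\le Cd^2\log L/L$ for all $\mathcal V$.

*Case 1: $\ell_*=L^2$.* For each skeleton the scores are independent $N(0,1)$ variables. By (G4) and Proposition 1, simultaneously for all vines,

$$\Delta(z(\mathcal V_{L^2}))\le C\sqrt{NH(L^2)}\le Cd^2\sqrt{\log L}/L .$$

*Case 2: $\ell_*=\ell_0<L^2$.* Each row is now one block, and $\mathcal V_{\ell_0}$ depends only on the ordering. Proposition 2(a) gives $\|F\|^2\le C\kappa/n\le C/L\le1/16$.

Let $M$ be $I+F$ with its rows scaled to unit length when $\|F\|\le1/4$, and let $M=I$ otherwise. Then $M$ is predictable and $\|M-I\|\le3\|F\|$. On our event,

$$y_{vi}:=(Mz_v)_i=W_{vi}/\sqrt{W_{ii}}=\sqrt{W_{vv}}\,R_{vi}.$$

Repeat Step 3 with $M$ in place of $O_b$ and $\ell=\ell_0$. This gives $|G_y(x)-G_{\ell_0}(x)|\le Cd^2\log L/L$ on the grid, for all orderings.

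By Proposition 2(c) with $k=0$, the factor $\sqrt{W_{vv}/n}$ is within $1/L$ of 1 for all but $Cd/L$ variables. So (P1) and (P2), used in both directions, give

$$\big|\Delta(z(\mathcal V_{\ell_0}))-\Delta\big((\sqrt nR_{ij})_{i<j}\big)\big|\le Cd^2\log L/L$$

for every ordering. The second term does not depend on the ordering. For one fixed ordering, (G4) bounds the first term by $C\sqrt{Nu}\le Cd^2\sqrt{\log L}/L$, except with probability $e^{-2u}$. The required bound follows for all orderings. □

## 5. The effect of selecting the vine

This section proves Theorem 2. For the upper bound in Case I, apply Theorem 1 with the largest power of two $L\le(n/\log d)^{1/3}$, and recall that $u\ge\log d$. The lower bound and Case II are treated below.

### 5.1. Case I: a vine with extra positive partial correlations

Let $s=\lfloor\delta n^{1/3}\rfloor$, where $\delta\le1/8$ is a small absolute constant chosen below. Then $s\to\infty$ and $s\le d/8$. Put $q=\lfloor d/(4s)\rfloor\ge d/(8s)$ and $p=2sq\le d/2$.

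On the variables $1,\dots,p$, use the D-vine, in which row $v$ is $(v-1,\dots,1)$. For $v>p$, build row $v$ in $q$ stages, starting at the centre of $\{1,\dots,p\}$. Each stage appends the next $s$ variables on the left, $B_1$, and the next $s$ on the right, $B_2$. Each group is listed outwards, and either group may come first. Finish the row with $p+1,\dots,v-1$.

Every initial segment of such a row is a subinterval of $\{1,\dots,p\}$ or a set $\{1,\dots,k\}$. Thus (1) holds for all choices, made separately in each row and stage. Let $\mathcal V^0$ be the vine that always puts $B_1$ first.

For a given stage, the two orders give scores $g$ and $Og$. The matrix $O$ is $\mathcal F_p$-measurable and is the same for all $v>p$. Let $F$ and $F'$ correspond to $B_1$ first and $B_2$ first, and put $r=\sqrt{s/n}$.

The stage has $n/3\le m\le n$, and $m\|F_{B_2B_1}\|_{\rm HS}^2\sim\chi^2_{s^2}$. Together with (5), this shows that with probability tending to one, uniformly over stages,

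$$\|F\|,\|F'\|\le Cr,\qquad\|F_{B_2B_1}\|_{\rm HS}^2\ge sr^2/2 .$$

Call such a stage *good*. By Markov's inequality, at least half of the stages are good with probability tending to one.

Fix a good stage and condition on $\mathcal F_p$. For large $d$, (3) gives $\|O-I\|\le Cr\le1/2$. Since $B_2$ comes first for $F'$, the identity $I+F=(I+F')O$ gives

$$F_{B_2B_1}=(I+F')_{B_2B_2}\,O_{B_2B_1}.$$

Hence $\|O-I\|_{\rm HS}^2\ge sr^2/8$. With $e_i$ the coordinate vectors,

$$\sum_i|O^\top e_i-e_i|\ge\frac{\|O-I\|_{\rm HS}^2}{\|O-I\|}\ge csr .$$

Let $E_i$ be the event that $g_i$ and $(Og)_i$ have different signs. Its probability is the angle between $e_i$ and $O^\top e_i$ divided by $\pi$. Therefore $\sum_i\Pr(E_i)\ge csr$.

For $i\ne j$, let $\zeta$ consist of coordinates $i$ and $j$ of $(O-I)g$, computed with $g_i$ and $g_j$ replaced by zero. On $E_i\cap E_j$,

$$|(g_i,g_j)|\le|\zeta|+\tfrac12|(g_i,g_j)|.$$

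As $\zeta$ is independent of $(g_i,g_j)$, it follows that $\Pr(E_i\cap E_j)\le2\,\mathrm E|\zeta|^2\le Cr^2$. Thus exactly one of the $E_i$ occurs with probability at least $csr-Cs^2r^2$. Since $sr\to\delta^{3/2}$, this is bounded below by a positive constant when $\delta$ is small.

By the symmetry $g\mapsto-g$, in half of this event the second order has one more positive score than the first. These opportunities are conditionally independent over rows and stages. Let $\mathcal V^1$ use the second order whenever it increases the number of positive scores.

There are at least $dq/4$ combinations of a row $v>p$ and a good stage. By Chebyshev's inequality, with probability tending to one, $\mathcal V^1$ has at least $cdq\ge cd^2n^{-1/3}$ more positive scores than $\mathcal V^0$. By (2), scores and partial correlations have the same signs. Hence

$$D_{\rm sel}\ge\widehat\Phi_{\mathcal V^0}(0)-\widehat\Phi_{\mathcal V^1}(0)\ge cn^{-1/3}.\qquad\square$$

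### 5.2. Case II: large $n$

By (5) and a union bound, with probability tending to one, every list of $s\le d$ distinct variables has

$$\|T/\sqrt n-I\|\le C\sqrt{s\log d/n}.$$

Work on this event, and put $\varepsilon=\sqrt{d\log d/n}$. Then $\|R-I\|\le C\varepsilon$. Also, $\sqrt n(R-I)$ is $\ell_0$-regular if $C_0$ was chosen large enough, because a $t\times t$ submatrix lies in a principal submatrix of size at most $2t$.

Use $L=\ell_0$, so that each row is a single block. In row $v$, let $\Gamma$ be the restriction of $\sqrt n(R-I)$ to $\{1,\dots,v-1\}$ if this restriction is $\ell_0$-regular, and zero otherwise. This choice is predictable.

The Schur complement formula gives

$$R_{vi;S}=R_{vi}-\sum_{j\in S}R_{ij}R_{jv}+O(\varepsilon^3).$$

Let $g$ be the scores of row $v$ in $\mathcal V_{\ell_0}$. The vector $(\sqrt nR_{jv})_{j<v}$ has length $O(\sqrt n\,\varepsilon)$, and it is the image of $g$ under a matrix within $O(\varepsilon)$ of $I$. It therefore differs from $g$ by $O(\sqrt n\,\varepsilon^2)$. Since $\sqrt{n-|S|}=\sqrt n\,\{1+O(\varepsilon^2)\}$, every edge $e=\{v,i;S\}$ of every vine satisfies

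$$Z_e=\sqrt nR_{vi}-n^{-1/2}\sum_{j\prec i}\Gamma_{ij}g_j+O(\sqrt n\,\varepsilon^3).$$

Apply Proposition 4 with $\omega=\log d$. With probability tending to one, all but $O(d/\log d)$ edges of each vine satisfy $|Z_e-\sqrt nR_{vi}|\le h$, where

$$h=C\sqrt{d\log^6d/n}+C\sqrt n\,\varepsilon^3=o(1/d).$$

Fix a vine $\mathcal V^0$. For all $\mathcal V$ and $x$,

$$N|\widehat\Phi_{\mathcal V}(x)-\widehat\Phi_{\mathcal V^0}(x)|\le o(d)+\#\{e\in\mathcal V^0:|Z_e-x|\le2h\}.$$

The $Z_e$ on $\mathcal V^0$ are independent scaled Beta variables with uniformly bounded densities [4]. Partition the line into intervals of length $4h$. Each has expected count at most $\mu=Cd^2h=o(d)$, and the expected counts sum to $N$. The probability that some interval contains at least $k$ points is thus at most $N\mu^{k-1}/k!$.

This tends to zero for $k=\lceil\gamma d\rceil$ and any fixed $\gamma>0$. Hence $ND_{\rm sel}/d\to0$ in probability. □

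## 6. Coverage rates in $\mathcal R_d^+$

This section proves Theorem 3. Let $\Pr$ refer to the uniform distribution on $\mathcal R_d$. We need the estimate

$$\Pr(\mathcal R_d^+)\ge\exp\big(-3d^{3/2}\sqrt{\log d}\big)\quad\text{for large }d. \tag{10}$$

A bound of this order follows from [15, Theorem 2.1]. We include a short derivation.

Each $R_{ij}$ is distributed as a coordinate of a uniform point on the unit sphere in $\mathbb R^{d+1}$, so $\Pr(R_{ij}\le-t)\le e^{-(d+1)t^2/2}$. With $t=2\sqrt{\log d/d}$, at least half of the volume of $\mathcal R_d$ has all entries greater than $-t$. The map $R\mapsto(1-t)R+t\mathbf 1\mathbf 1^\top$ sends this part into $\mathcal R_d^+$, and its Jacobian is $(1-t)^N$. This gives (10).

**Proof of Theorem 3.** For (i), a vine without negative partial correlations forces $D_{\max}\ge1/2$. Choose a constant $L$ for which the threshold in Theorem 1 is below $1/2$. Then $\Pr(D_{\max}\ge1/2)\le\exp(-d^2/L^3)$ for large $d$. Division by (10) gives the upper bound.

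For the lower bound, a fixed C-vine has all of its partial correlations positive with probability $2^{-N}$. The corresponding matrices belong to $\mathcal R_d^+$ [11, Section 2.1].

For (ii), take the largest power of two $L$ with $L^3\le\frac14\sqrt{d/\log d}$. Then $u\ge4d^{3/2}\sqrt{\log d}$, and the threshold in Theorem 1 is at most $Cd^{-1/6}\log^2d$. Divide by (10) again. □

**Remark.** The law of large numbers extends to any sequence of distributions $P_d$ on $\mathcal R_d$ whose relative entropy $K_d$ with respect to the uniform distribution is $o(d^2)$. For every event $E$,

$$P_d(E)\le\frac{K_d+\log2}{\log\{1/\Pr(E)\}}.$$

Theorem 1 with a large constant $L$ therefore gives $D_{\max}\to0$ in probability under $P_d$, with the standardization $n=d+1$.

## 7. Discussion

For an LKJ matrix in high dimensions, the choice of regular vine changes the empirical distribution of the partial correlations only slightly. The change is $n^{-1/3}$ up to logarithmic factors when $n\le d^3$, and it is negligible against the sampling error when $n\gg d^3\log^6d$. The scale $n=d^3$ also marks the transition from Wishart to Gaussian orthogonal matrices [16], although that result is not used here.

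For generating positive correlation matrices, Theorem 3 shows that the incomplete coverage found in [11] cannot be repaired by allowing other vines. A generator restricted to non-negative partial correlations reaches an exponentially small part of $\mathcal R_d^+$, however it selects its vine. Negative partial correlations, which are permitted in [11, Section 6], are needed on about half of the edges for a typical matrix.

The results have some limits. The constants are not optimized, so the proof gives no practical dimension at which non-negative vines first fail. We have not shown that the exponent $1/6$ in Theorem 3(ii) is sharp. Finally, the theorems concern all $N$ edges together. They do not restrict what selection can achieve in the first few trees, or for matrices with strong special structure.

## Appendix. Auxiliary results

### A.1. Standard inequalities

* **(G1)** For real $\nu\ge1$, $\mathrm E\exp\{c(\chi_\nu-\sqrt\nu)^2\}\le2$. This follows from the usual chi-squared tail bounds.
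* **(G2)** An $s\times s$ matrix whose entries are independent $N(0,1)$ variables or zeros has norm at most $C(\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ [17, Theorem 4.4.5].
* **(G3)** If $g$ is standard Gaussian and $\Pr(g\in\mathcal K)\ge1/2$, then $\mathrm E\exp\{\operatorname{dist}(g,\mathcal K)^2/4\}\le2$ [18].
* **(G4)** If $w$ consists of $N$ independent $N(0,1)$ variables, then $\Pr(\Delta(w)>t)\le2e^{-2t^2/N}$ [19].
* **(G5)** Let $\gamma$ be a standard Gaussian vector, and let $P_i$ be orthogonal projections with $\sum_iP_i\preceq pI$. For non-negative measurable $f_i$,
$$\mathrm E\prod_if_i(P_i\gamma)\le\prod_i\{\mathrm Ef_i(P_i\gamma)^p\}^{1/p}.$$
This is the Gaussian form of the geometric Brascamp–Lieb inequality [20]. The version with $\preceq$ follows by adding weighted rank-one projections with constant functions.

### A.2. Proof of Proposition 3

Assume $r>0$ and put $\tau=\min\{r,1\}$. In $\mathbb R^{2s}$, define the unit vectors

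$$a_i=(M^\top e_i,\,0),\qquad b_i=(\sqrt{1-\tau^2}\,e_i,\ \tau e_i).$$

Extend $g$ to a standard Gaussian vector $\gamma=(g,g')$, and let

$$Y_i=\mathbf 1\{a_i^\top\gamma\le x\}-\mathbf 1\{b_i^\top\gamma\le x\}.$$

Put $c_i=(b_i-a_i)/\tau$. The matrix with rows $a_i$ has norm at most 3. The matrix with rows $c_i$ has norm at most $1+(\tau^2+r)/\tau\le4$.

The vector $c_i'=c_i-(c_i^\top a_i)a_i$ has length at least 1, because its second half is $e_i$. The matrix with rows $c_i'$ has norm at most 16. Thus the projections $P_i$ onto $\operatorname{span}(a_i,b_i)$ satisfy $\sum_iP_i\preceq pI$, with $p=3^2+16^2$.

The variable $Y_i$ is a symmetric function of an exchangeable pair up to sign, so its distribution is symmetric on $\{-1,0,1\}$. It is non-zero only if

$$|\tfrac12(a_i+b_i)^\top\gamma-x|\le|\tfrac12(a_i-b_i)^\top\gamma|.$$

The two Gaussian variables in this inequality are independent, and $|a_i-b_i|\le4\tau$. Hence $\Pr(Y_i\ne0)\le C\tau$. By (G5), for $|\theta|\le1$,

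$$\mathrm Ee^{2\theta\sum_iY_i}\le\prod_i\big[1+C\tau\{\cosh(2p\theta)-1\}\big]^{1/p}\le e^{C\theta^2sr}.$$

The same bound holds with $I$ in place of $M$ and the same $b_i$. The sum in Proposition 3 is the difference of the two sums of $Y_i$, so the Cauchy–Schwarz inequality finishes the proof. □

### A.3. Gram–Schmidt near the identity

Let $I+F$ be invertible, with rows $x_j=e_j+F^\top e_j$. Let $i\notin J$, and let $P_J$ be the coordinate projection onto $J$. Let $o$ be the normalized component of $x_i$ orthogonal to $\{x_j:j\in J\}$. Then

$$\big|o-e_i-F^\top e_i+P_J(F+F^\top)e_i\big|\le C\big(\|F\|^2+|F_{ii}|\big). \tag{11}$$

**Proof.** Put $\varepsilon=\|F\|$. The left side is at most $2+3\varepsilon$, which settles the case $\varepsilon>1/4$.

Suppose $\varepsilon\le1/4$. Let $X_J$ and $I_J$ consist of the rows of $I+F$ and of $I$ indexed by $J$. Then

$$X_Jx_i=I_J(F+F^\top)e_i+O(\varepsilon^2),\qquad X_J^\top(X_JX_J^\top)^{-1}=I_J^\top+O(\varepsilon).$$

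The component of $x_i$ orthogonal to those rows is therefore

$$y=e_i+F^\top e_i-P_J(F+F^\top)e_i+O(\varepsilon^2).$$

As $P_Je_i=0$, we have $|y|^2=1+2F_{ii}+O(\varepsilon^2)$. Finally, $|o-y|=\big||y|-1\big|\le\big||y|^2-1\big|$. □

To obtain (7), take $J=\{j:j\prec i\}$, so that $z_{vi}=o^\top g$. Then substitute $F=m^{-1/2}(\Gamma+\Xi)$ in the linear terms of (11), and use $|F_{ii}|\le m^{-1/2}\xi_i$.
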